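# On the Cost of Universal Simulators of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal simulator of attention is a transformer that receives the description of another transformer $T$, together with an input $X$, and returns $T(X)$. Such simulators are known to exist for each fixed order of $T$. We ask how large they must be. Consider almost any softmax encoder with $L$ layers, $H$ heads per layer and width $d$, on a sufficiently long sequence of $n$ tokens. We prove that an architecture able to approximate it arbitrarily well must form $\Omega(nL(d+H))$ query and key coordinates, and must evaluate at least $LHn(n-1)$ exponentials or logarithms. The first bound is tight for the usual head dimension $d/H$ and for bounded head dimension. The second is exactly tight. Both are unconditional, and they allow any depth, any padding, unbounded weights and ReLU networks of any fixed size. Consequently, the optimal length of a fixed universal simulator of one multi-head layer of bounded width is quadratic in the length of $\langle T,X\rangle$. With hard attention alone, it is cubic.

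## 1 Introduction

Transformers are often asked to stand in for other transformers, through distillation, pruning or prompting. Dutta et al. (2025) posed the underlying question in analogy with the universal Turing machine: is there a transformer $\mathcal U$ with $\mathcal U(\langle T,X\rangle)=T(X)$? They constructed one in RASP (Weiss et al., 2021) for single-layer encoders of each given order. Its size grows with that order, and they noted that no lower bound was available to justify this growth. This leaves a basic question: *how large must a transformer be in order to simulate another one?*

Consider one layer of constant width with $H$ heads on $n$ tokens. Direct evaluation forms $nH$ queries, and the usual arguments do not show that this is necessary. The description, input and output together contain only $O(n+H)$ numbers, so counting parameters or information stops there. Counting operations is also insufficient. A single head on $N$ tokens evaluates $N^2$ exponentials, so $N=n\sqrt H$ tokens already supply as many as the whole layer uses. A simulator may also be much deeper than its target, and it may let its weights diverge to obtain functions that it cannot compute exactly.

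We show that, for $H\le n$, none of these resources helps by more than a constant factor. We first represent arbitrarily accurate approximation by a single run of the simulator, with weights in a field containing infinitesimals. We prove that this run must recover every attention score of the target as a rational combination of its own scores, up to constants and infinitesimals. The simulator's scores are bilinear in its queries and keys, which limits how many target scores it can recover.

**Contributions.**

- We prove a direct-sum theorem for attention: neither heads nor layers can be amortized (Theorem 7). In particular, a generic encoder of standard shape cannot be simulated by another whose product of length, depth and width is less than about half as large (Corollary 7.1).
- We determine the optimal length of a fixed universal simulator of one layer with $H\le n$ heads. It is $\Theta(nH)$ with softmax heads and $\Theta(n^2H)$ with hard heads only (Theorem 8). We also obtain a lower bound for decoders that simulate deep encoders.
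- We give a method for carrying transcendence arguments through limits of diverging weights (Lemma 3).

## 2 Related Works

We first fix the meaning of *simulate*. An architecture simulates $T$ if, for every $\varepsilon>0$, some choice of its weights approximates $T$ within $\varepsilon$. The architecture stays fixed as $\varepsilon$ decreases. This includes exact computation. It also includes constructions that gain accuracy by lowering the softmax temperature, such as those of Giannou et al. (2023). The distinction matters because the functions computed by a fixed network generally do not form a closed set (Petersen et al., 2021). As in RASP, an elementwise exponential is treated as a primitive operation.

**Simulation of transformers by transformers.** Besides the construction of Dutta et al. (2025), Liu et al. (2026) give fixed transformers that simulate every member of a class with prescribed hyperparameters, by encoding the target in the input embedding. Ehrmuth and Strieker (2026) simulate arithmetic circuits supplied as tokens. Merrill and Sabharwal (2025) characterize the power of polynomial padding. Our lower bounds allow the target to be encoded in tokens, embeddings or weights.

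**Lower bounds.** Amsel et al. (2024) and Rajaraman et al. (2026) bound the number of heads needed in a single layer. Chen et al. (2024) treat multi-layer decoders of limited precision. Dooley et al. (2026) obtain limitations of real-valued multi-layer transformers from VC dimension bounds.

The closest work is that of Saha et al. (2026), who ask whether $LH$ heads can be evaluated faster together than separately. They prove a time bound of $LHn^{2-o(1)}$ under the Strong Exponential Time Hypothesis. For width $\Omega(n)$, they prove a bound of $LHn^{\omega-o(1)}$ for arithmetic circuits with exponential and logarithmic gates, provided the matrix multiplication exponent $\omega$ exceeds $2$. That circuit model is studied further in arXiv:2612.33089. These results count operations, of which one head performs quadratically many. To our knowledge, no tight bound on the queries and keys of a simulator of unrestricted depth and length was known.

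**Transcendence methods.** That exact identities between elementary functions force linear relations among their exponents is classical (Ax, 1971; Risch, 1979). Marcotte and Bruna (2026) apply Ax's theorem to attention scores in a study of interpolation. Accordingly, for the count of exponentials we claim novelty only in its stability under approximation. Our Lemma 3 is in the spirit of the valuation inequalities of Abhyankar and of Wilkie (1996). Our use of low-order derivatives to count products goes back to Strassen (1973).

## 3 Preliminaries

A derivation of a field is an additive map satisfying the Leibniz rule. No continuity is assumed. We use two standard facts in characteristic zero. A derivation that kills a subfield also kills everything algebraic over it. If $c_1,\dots,c_e\in\mathbb R$ are algebraically independent over a subfield $F$, there is a derivation of $\mathbb R$ that kills $F$ and takes any prescribed values on the $c_i$.

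### 3.1 Transformer Encoder

The target $T$ has $L$ layers, width $d$, and $H$ heads of dimension $r$ per layer. Its input is $Z^0=X\in\mathbb R^{n\times d}$ and its output is $Z^L$. Each layer has its own matrices $Q_h,K_h,V_h,O_h\in\mathbb R^{d\times r}$. Put $A_h=Q_hK_h^\top$ and $M_h=O_hV_h^\top$. Layer $\ell$ maps the tokens $z_i$ of $Z^{\ell-1}$ to the tokens $z_i^\ell$ of $Z^\ell$ by

$$
p_{hij}=\frac{\exp(z_i^\top A_hz_j)}{\sum_{j'}\exp(z_i^\top A_hz_{j'})},\qquad
y_i=z_i+\sum_{h,j}p_{hij}M_hz_j,\qquad
z_i^\ell=y_i+W_2\operatorname{ReLU}(W_1y_i+b).
\tag{1}
$$

The feed-forward network (FFN) may have any hidden width, including zero. We assume throughout that

$$d\ge2,\qquad r\le d\le Hr,\qquad n\ge r+2.$$

The case $Hr=d$ is called the *standard shape*.

A *row* is a triple $\rho=(\ell,h,i)$. Its *scores* are the differences

$$t_{\rho j}=z_i^\top A_h(z_j-z_1),\qquad 2\le j\le n,$$

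so that $e^{t_{\rho j}}=p_{\rho j}/p_{\rho1}$. There are $LHn(n-1)$ scores.

We call $T$ *generic* if its weights are algebraically independent over $\mathbb Q$. Almost every $T$ is generic. Genericity gives the following properties in each layer.

- **(G1)** Each of $Q_h,K_h,V_h,O_h$ has rank $r$. The matrices $[Q_1\cdots Q_H]$ and $[O_1\cdots O_H]$ have rank $d$, and $I+\sum_hM_h$ is invertible.
- **(G2)** For every diagonal $0/1$ matrix $\Delta$, the matrix $B=I+W_2\Delta W_1$ is invertible. So is $V'^\top_{h'}BO_h$, for every value matrix $V'_{h'}$ of the next layer.
- **(G3)** The $H$ numbers $(A_h)_{11}$ are algebraically independent over $\mathbb Q$. The $2H$ numbers $(A_h)_{12},(A_h)_{21}$ are linearly independent over $\mathbb Q$.

### 3.2 Simulators

We prove the lower bounds in a model that contains the usual architectures. A *program* $P$ has an input $x\in\mathbb R^m$, where $m=nd$, and a parameter vector $\theta$. Their entries and the constant $1$ are its *nodes* at time $0$. At each of finitely many times $1,2,\dots$, it creates a node by one of three steps:

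- **(S)** any semialgebraic function of earlier nodes, possibly discontinuous;
- **(E)** $\exp(\varphi_1\psi_1+\dots+\varphi_c\psi_c)$, where the $\varphi_i$ and $\psi_i$ are earlier nodes;
- **(L)** $\log|\varphi|$ for an earlier node $\varphi$, with $\log0:=0$.

Some nodes are designated as outputs. The *exponent* of an (E) step is the sum inside it. The exponent of an (L) step is the new node. A *port* is a node that occurs as some $\varphi_i$ or $\psi_i$, or that is created by an (L) step. Let $\kappa(P)$ be the number of ports, each counted once however often it is used. Let $\nu(P)$ be the number of (E) and (L) steps.

Both measures charge nothing for linear maps, products, ReLU networks, layer normalization, masks or hard attention. Numbers that do not depend on the input are parameters. These include weights, positional encodings, prompts and exponentiated attention biases. The ports of a softmax head are the coordinates of its queries and keys.

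Suppose a transformer runs on $N$ tokens. Let $S$ be the sum of the dimensions of its softmax heads over all layers. Let $E$ be its number of elementwise exponentials and logarithms per token, which covers activations such as sigmoid, tanh and SiLU. Then

$$\kappa\le 2N(S+E),\qquad\text{and}\qquad \nu\le NE\ \text{ if } S=0. \tag{2}$$

We say that $P$ *simulates* $T$ if there is a nonempty open box $\Omega\subset\mathbb R^m$, however small, such that

$$\forall\varepsilon>0\ \ \exists\theta\ \ \forall x\in\Omega:\quad \|P_\theta(x)-T(x)\|_\infty<\varepsilon. \tag{3}$$

### 3.3 Exponential Fields

An *exponential derivation* of $\mathbb R$ is a derivation with $\delta e^u=e^u\delta u$ for all $u$. The *closure* of a set of reals consists of the numbers killed by every exponential derivation that kills the set. A closed set is a subfield and is closed under $\exp$.

**Fact A** (Kirby, 2010; Ax, 1971). The closure of a countable set of reals is countable. Let $k$ be closed, and let $u_1,\dots,u_e$ be linearly independent over $\mathbb Q$ modulo $k$. Then

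$$\operatorname{trdeg}_k k(u_1,\dots,u_e,e^{u_1},\dots,e^{u_e})\ge e+\operatorname{rank}(\delta u_i)_{\delta,i},$$

where $\delta$ ranges over the exponential derivations that kill $k$.

For an ordered multiplicative group $G$, let $\mathbb F=\mathbb R((G))$ be the field of formal sums $\sum_g c_gg$ with reverse well-ordered support. Write $f=f^\uparrow+f_0+f^\downarrow$ for the parts supported on $g>1$, $g=1$ and $g<1$. We call $f$ *finite* if $f^\uparrow=0$, and its *standard part* is then $\operatorname{st}f=f_0$. A finite element with standard part zero is *infinitesimal*.

**Fact B** (van den Dries et al., 1997; Aschenbrenner et al., 2017, Appendix A). The field $\mathbb T$ of logarithmic-exponential series is a proper elementary extension of $(\mathbb R,+,\cdot,<,\exp)$. It is a subfield of some $\mathbb R((G))$, it is closed under $f\mapsto f^\uparrow$, and $G=\{\exp f^\uparrow:f\in\mathbb T\}$. Moreover,

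$$\exp f=\exp(f^\uparrow)\,e^{f_0}\sum_{j\ge0}\frac{(f^\downarrow)^j}{j!}.$$

Every element of $\mathbb T$ has countable support (see Aschenbrenner and van den Dries, 2023).

## 4 On the Cost of Simulating Attention

Fix a generic encoder $T$ and a program $P$ that simulates it. Propositions 1 and 2 select one run of $P$. Lemmas 3–5 show that this run recovers the scores of $T$, and Lemma 6 counts the ports needed to do so.

**Proposition 1.** *There are a countable closed field $k\subset\mathbb R$, a divisible subgroup $G_0\subset G$ and parameters $\theta$ in $\mathbb T$ with the following properties, where $C=k((G_0))$.*

1. *The field $k$ contains the weights of $T$ and the real constants used to define $P$.*
2. *The field $C$ contains the entries of $\theta$, and contains $\log g$ for every $g\in G_0$.*
3. *For every real $x\in\Omega$, the outputs $P_\theta(x)$ are finite and have standard part $T(x)$.*

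*Proof.* Statement (3) is first-order, so it holds in $\mathbb T$. Taking $\varepsilon$ infinitesimal gives parameters $\theta$ with property 3. Collect the weights and constants in property 1, along with the coefficients and monomials of $\theta$. Repeatedly add the divisible group generated by the monomials collected so far, and the coefficients and monomials of their logarithms. After countably many rounds both collections are countable. The monomials form $G_0$, and we let $k$ be the closure of the collected reals. ∎

For a finite-dimensional $\mathbb Q$-space $\Lambda\subset\mathbb R$, write $\operatorname{ldim}\Lambda=\dim_{\mathbb Q}(\Lambda+k)/k$.

**Proposition 2.** *There is a real point $x\in\Omega$ such that, for every such $\Lambda$,*

$$\operatorname{trdeg}_k k(x,\Lambda,e^\Lambda)\ge m+\operatorname{ldim}\Lambda. \tag{4}$$

*Proof.* Choose each of the $m$ entries of $x$ outside the countable closure of $k$ and the preceding entries. The exponential derivations that kill $k$ then have rank $m$ on $x$, by triangularity. Extend a basis of $\Lambda$ modulo $k$ by $m'$ entries of $x$, so that its span contains all entries of $x$ modulo $k$. Fact A gives transcendence degree at least $\operatorname{ldim}\Lambda+m'+m$. Discarding the exponentials of the added entries loses at most $m'$. ∎

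From now on, $T$ is evaluated at this $x$, and $P$ is run over $\mathbb T$ at $(x,\theta)$. Let $\Gamma_\tau\subset\mathbb T$ be the $\mathbb Q$-span of the exponents of the first $\tau$ steps, and put

$$\Lambda_\tau=\{s_0:\ s\in\Gamma_\tau,\ \exp s^\uparrow\in G_0\},\qquad F_\tau=k(x,\Lambda_\tau,e^{\Lambda_\tau}).$$

Proposition 1 gives the following implication:

$$t\in\Lambda_\tau+k\quad\Longrightarrow\quad t=\operatorname{st}(s-c)\ \text{ for some } s\in\Gamma_\tau,\ c\in C. \tag{5}$$

A derivation $D$ of $\mathbb F$ *lifts* a derivation $\delta$ of $\mathbb R$ if, for every finite $f$, the element $Df$ is finite and $\operatorname{st}Df=\delta(\operatorname{st}f)$. One lift is

$$\hat\delta\Big(\sum c_gg\Big)=\sum(\delta c_g)\,g.$$

It kills $C$ whenever $\delta$ kills $k$.

**Lemma 3.** *For every $\tau$:*

1. *$\operatorname{trdeg}_kF_\tau=m+\operatorname{ldim}\Lambda_\tau$.*
2. *Every derivation of $\mathbb R$ that kills $F_\tau$ has a lift that kills $C$ and all nodes created by time $\tau$.*

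*In particular, the standard part of any finite node created by time $\tau$ is algebraic over $F_\tau$.*

*Proof.* We drop the subscript $\tau$. Every homomorphism $\chi:G\to(\mathbb R,+)$ defines a derivation

$$\partial_\chi\Big(\sum c_gg\Big)=\sum\chi(g)c_g\,g,$$

which maps finite elements to infinitesimals. Let $\mathcal D$ be the $\mathbb F$-span of the $\partial_\chi$ with $\chi(G_0)=0$ and the $\hat\delta$ with $\delta k=0$. All members of $\mathcal D$ kill $C$. For $D\in\mathcal D$ and $s\in\mathbb T$, define

$$\omega_D(s)=\frac{D\exp s}{\exp s}-Ds.$$

This is $\mathbb Q$-linear in $s$ and $\mathbb F$-linear in $D$. It vanishes for infinitesimal $s$, because the generators of $\mathcal D$ act termwise on the exponential series.

Define subspaces and dimensions

$$\Gamma'=\{s\in\Gamma:\exp s^\uparrow\in G_0\},\qquad \Gamma''=\{s\in\Gamma':s_0\in k\},$$
$$a=\dim\Gamma/\Gamma',\qquad b=\dim\Gamma'/\Gamma''=\operatorname{ldim}\Lambda.$$

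For $s\in\Gamma''$, both $s^\uparrow+s_0$ and its exponential lie in $C$, so $\omega_D(s)=0$. Hence

$$\mathcal D'=\{D\in\mathcal D:\ Dx=0,\ \omega_D(\Gamma)=0\}$$

has codimension at most $m+a+b$ in $\mathcal D$.

Every $D\in\mathcal D'$ kills every node created by time $\tau$, by induction on time. The value of an (S) step is algebraic over $k$ and the earlier nodes. In an (E) or (L) step with exponent $s$, one of $s$ and $\exp s$ is already killed, and $\omega_D(s)=0$ shows that the other is too. It follows that $D$ also kills $\Gamma$ and $\exp\Gamma$.

Next we bound the codimension from below. Choose a basis $s_1,\dots,s_a$ of $\Gamma$ modulo $\Gamma'$, and set $u_i=\exp s_i$. The monomials $\exp s_i^\uparrow$ are independent in the $\mathbb Q$-space $G/G_0$. Choose $\chi_1,\dots,\chi_a$ dual to them.

Choose a transcendence basis $c_1,\dots,c_e$ of $F$ over $k$ from among $x$, $\Lambda$ and $e^\Lambda$. Choose derivations $\delta_1,\dots,\delta_e$ that kill $k$ and are dual to this basis. Each $c_i$ is the standard part of a finite element $v_i$ killed by $\mathcal D'$. Indeed, we may take an entry of $x$, or $s-s^\uparrow$ or $\exp(s-s^\uparrow)$ with $s\in\Gamma'$.

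Apply the linear map

$$D\longmapsto\big((Du_i/u_i)_{i\le a},\ (Dv_i)_{i\le e}\big) \tag{6}$$

to the $a+e$ derivations $\partial_{\chi_j}$ and $\hat\delta_j$. The resulting rows form a matrix of finite elements with standard part

$$\begin{pmatrix}I&0\\ *&I\end{pmatrix}.$$

This matrix is invertible, and its inverse has finite entries. Since (6) vanishes on $\mathcal D'$,

$$a+e\le\operatorname{codim}\mathcal D'\le m+a+b\le a+e,$$

where the last inequality is (4). This proves part 1. It also shows that the chosen derivations span a complement of $\mathcal D'$.

Now let $\delta$ kill $F$, and write

$$\hat\delta=D+\sum_j\alpha_j\partial_{\chi_j}+\sum_j\beta_j\hat\delta_j,\qquad D\in\mathcal D'.$$

The image of $\hat\delta$ under (6) is finite, and its last $e$ entries are infinitesimal. By the form of the matrix, the $\alpha_j$ are finite and the $\beta_j$ are infinitesimal. Thus $Df-\hat\delta f$ is infinitesimal for every finite $f$, and $D$ is the required lift.

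Finally, the standard part of a finite node is killed by every derivation that kills $F$, so it is algebraic over $F$. ∎

We turn to the target. Let $p^\ell$ list the numbers $p_{\rho j}$ with $j\ge2$ in layer $\ell$, and let $p$ list them over all layers. The ReLU patterns at $x$ are fixed, so

$$z_i^\ell=B_i\Big(z_i+\sum_hM_hz_1+\sum_h\sum_{j\ge2}p_{hij}M_h(z_j-z_1)\Big)+c_i, \tag{7}$$

where $B_i$ is as in (G2) and $c_i\in k^d$. All hidden states and scores therefore lie in $k[x,p]$. Let $\Sigma$ be the $\mathbb Q$-span of the scores.

**Lemma 4.**

1. *The entries of $x$ and $p$ are algebraically independent over $k$, as are the entries of $Z^0,\dots,Z^L$. The scores are linearly independent over $\mathbb Q$ modulo $k$.*
2. *If $p^\ell$ is algebraically independent over a field containing $k(x,p^1,\dots,p^{\ell-1})$, then so is $Z^\ell$.*
3. *For every row, some entry of $T(x)$ depends on the variables of that row, as a polynomial in $k[x,p]$.*
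4. *If the highest layer occurring in $\sigma\in\Sigma$ is $\ell+2$, where $\ell\ge1$, then $\sigma$ depends on every row of layer $\ell$.*

*Proof.* **Parts 1 and 2.** We use induction on the layer. The entries of $Z^0$ are independent by (4). Suppose that those of $Z^0,\dots,Z^{\ell-1}$ are independent.

Within a layer, consider a combination $\sum c_{hij}z_i^\top A_hz_j$ with rational coefficients. For $i\ne j$, the coefficient of $z_{i1}z_{j2}$ is

$$\sum_h\big(c_{hij}(A_h)_{12}+c_{hji}(A_h)_{21}\big).$$

The coefficient of $z_{i1}^2$ is $\sum_hc_{hii}(A_h)_{11}$. By (G3), the combination is a nonzero quadratic form unless every $c_{hij}$ vanishes. Different layers use disjoint variables, so the scores of layers $1,\dots,\ell$ are linearly independent modulo $k$.

Apply (4) to their span. The resulting field is algebraic over $k(x,p^1,\dots,p^\ell)$, whose number of listed generators equals the lower bound in (4). These generators are therefore independent.

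By (G1) and the independence of $Z^{\ell-1}$, any $r+1$ of the points $V_h^\top z_j$ affinely span $\mathbb R^r$. Thus the vectors $M_h(z_j-z_1)$, over all $h$ and $j$, span $\mathbb R^d$. Equation (7) now expresses $Z^\ell$ as a surjective affine function of $p^\ell$, with coefficients in $k(x,p^1,\dots,p^{\ell-1})$. This proves part 2 and completes the induction.

**Part 3.** Differentiating $Z^\ell$ with respect to $p^\ell_{hij}$ gives the nonzero vector $B_iM_h(z_j-z_1)$ at token $i$, and zero elsewhere. With its attention weights held fixed, each later layer is an affine map. Its determinant is a polynomial over $k$ in those weights. By (G1) and (G2), this polynomial is nonzero when every token attends only to itself. By part 1 it is nonzero at $p$, so the derivative of $Z^L$ is nonzero.

**Part 4.** Write $\sigma=q(Z^{\ell+1})+\sigma'$, where $q$ is a nonzero quadratic form over $k$ and $\sigma'\in k[x,p^1,\dots,p^\ell]$. Fix a row $(\ell,h,i)$, and mark the matrices of layer $\ell+1$ with primes.

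Some token $i'$ has nonzero gradient $\gamma=\nabla_{i'}q(Z^{\ell+1})$. By (G1) and (G2), some $h'$ satisfies $\gamma^\top B'_{i'}O'_{h'}\ne0$. By (G2) and the spanning property above, there is then a $j\ge2$ such that

$$\gamma^\top B'_{i'}M'_{h'}\xi\ne0,\qquad\text{where }\ \xi=B_iM_h(z_j^{\ell-1}-z_1^{\ell-1}).$$

For $\partial=\partial/\partial p^\ell_{hij}$, equation (7) gives

$$\partial\sigma=\sum_a\nabla_aq(Z^{\ell+1})^\top B'_a\Big(\mathbf 1_{a=i}\,\xi+\sum_{g=1}^Hp^{\ell+1}_{gai}M'_g\xi\Big)+\partial\sigma'.$$

Regard this as a polynomial in $p^{\ell+1}$ over $k(x,p^1,\dots,p^\ell)$. Since $n-1\ge r+1$, there is a vector $\pi$ over that field with

$$\pi_i=1,\qquad\sum_a\pi_a=0,\qquad\sum_a\pi_aV'^\top_{h'}z_a^\ell=0.$$

Add $\pi$ to the attention weights of row $(\ell+1,h',i')$. This leaves $Z^{\ell+1}$ unchanged and changes $\partial\sigma$ by $\gamma^\top B'_{i'}M'_{h'}\xi\ne0$. Hence $\partial\sigma$ is not the zero polynomial. ∎

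**Lemma 5.** *For every $\tau$:*

1. *Elements of $\Sigma$ that are linearly independent modulo $\Lambda_\tau+k$ have exponentials that are algebraically independent over $F_\tau$.*
2. *If $\sigma\in k[x,p]$ is algebraic over $F_\tau$ and depends on a row $\rho$, then all scores of $\rho$ lie in $\Lambda_\tau+k$.*

*Proof.* Extend the given elements to a basis $t_1,\dots,t_e$ of $\Sigma$ modulo $\Lambda_\tau+k$. By (4) and Lemma 3(1), the field $F_\tau(\Sigma,e^\Sigma)$ has transcendence degree at least $e$ over $F_\tau$. Since $\Sigma\subset k[x,p]\subset k(x,e^\Sigma)$, this field is algebraic over $F_\tau(e^{t_1},\dots,e^{t_e})$. Part 1 follows.

Let $\lambda:\Sigma\to\mathbb Q$ be any linear map vanishing on $\Sigma\cap(\Lambda_\tau+k)$. By part 1, there is a derivation $\delta$ that kills $F_\tau$ and satisfies $\delta e^t=\lambda(t)e^t$ for all $t\in\Sigma$. On each row,

$$\delta p_{\rho j}=p_{\rho j}\big(\lambda(t_{\rho j})-w_\rho\big),\qquad w_\rho=\sum_{j\ge2}\lambda(t_{\rho j})p_{\rho j}.$$

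Suppose $\sigma$ has degree $\mu\ge1$ in the variables of $\rho$, with top homogeneous part $\sigma_\mu$. The part of $\delta\sigma$ of degree $\mu+1$ in these variables is $-\mu w_\rho\sigma_\mu$. But $\delta\sigma=0$, because $\sigma$ is algebraic over $F_\tau$. Hence $w_\rho=0$.

Thus every such $\lambda$ vanishes on all scores of $\rho$. This proves part 2. ∎

By Proposition 1 and Lemma 3, the entries of $T(x)$ are algebraic over $F_\tau$ at the final time. Lemmas 4(3) and 5(2) then show that *every score of $T$ eventually lies in $\Lambda_\tau+k$*. Let $\tau_\ell\ge1$ be the first time at which this holds for all scores of layer $\ell$. Put

$$R=\frac{H\lfloor(n-1)^2/4\rfloor-1}{n+H}.$$

**Lemma 6.** *Let $\delta_2,\dots,\delta_n$ be derivations of $\mathbb R$ that kill $k$, with $\delta_i$ acting on $k(Z^{\ell-1})$ as $\partial/\partial z^{\ell-1}_{i1}$. Let $D_2,\dots,D_n$ be lifts that kill $C$. Then at least $R$ ports $g$ created before time $\tau_\ell$ satisfy $D_ig\ne0$ for some $i$.*

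*Proof.* Call such ports *active*. Split $\{2,\dots,n\}$ into sets $\mathcal I$ and $\mathcal J$ whose sizes differ by at most one. By (G3), there are derivations $\eta_1,\dots,\eta_H$ of $\mathbb R$ dual to the numbers $(A_h)_{11}$ of layer $\ell$. Define a $\mathbb Q$-linear map

$$\Phi:\mathbb F\to\mathbb F^{[H]\times\mathcal I\times\mathcal J},\qquad \Phi(f)_{hij}=\hat\eta_hD_iD_jf.$$

It kills $C$, because $D_j$ is applied first.

For $i,i'\in\mathcal I$ and $j,j'\in\mathcal J$, the scores of layer $\ell$ satisfy

$$\eta_h\delta_i\delta_j\,t_{h'i'j'}=\mathbf 1_{(h,i,j)=(h',i',j')}.$$

By (5), every unit tensor is therefore the standard part of an element of $\Phi(\Gamma_{\tau_\ell})$. These elements form a matrix with standard part the identity. So $\Phi(\Gamma_{\tau_\ell})$ spans the whole space, of dimension $H|\mathcal I||\mathcal J|$.

On the other hand, the Leibniz rule gives

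$$
\begin{aligned}
\Phi(gg')_{hij}={}&\Phi(g)_{hij}\,g'+(\hat\eta_hD_ig)(D_jg')+(\hat\eta_hD_jg)(D_ig')+(D_iD_jg)(\hat\eta_hg')\\
&+\text{the same four terms with $g$ and $g'$ exchanged}.
\end{aligned}
$$

For each port $g$, define the following space, with tensor factors placed according to their indices:

$$W_g=\mathbb F\,\Phi(g)+(\hat\eta_hD_ig)_{h,i}\otimes\mathbb F^{\mathcal J}+(\hat\eta_hD_jg)_{h,j}\otimes\mathbb F^{\mathcal I}+(D_iD_jg)_{i,j}\otimes\mathbb F^{H}.$$

Then $\Phi(g)\in W_g$ and $\Phi(gg')\in W_g+W_{g'}$. Moreover,

$$\dim W_g\le1+|\mathcal J|+|\mathcal I|+H=n+H,$$

and $W_g=0$ if every $D_i$ kills $g$.

Each exponent of the first $\tau_\ell$ steps is a port, or a sum of products of two ports, created before time $\tau_\ell$. The only possible exception is a logarithm created at time $\tau_\ell$, which adds at most one dimension. If there are $\kappa'$ active ports, then

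$$H|\mathcal I||\mathcal J|\le\kappa'(n+H)+1,$$

which gives $\kappa'\ge R$. ∎

We can now state the main result.

**Theorem 7.** *Let $T$ be a generic encoder with $d\ge2$, $r\le d\le Hr$ and $n\ge r+2$. Every program $P$ that simulates $T$ satisfies*

$$\nu(P)\ge LHn(n-1), \tag{8}$$

$$\kappa(P)\ge Ld\,(n-r-1), \tag{9}$$

$$\kappa(P)\ge\Big\lceil\frac L3\Big\rceil\,\frac{H\lfloor(n-1)^2/4\rfloor-1}{n+H}. \tag{10}$$

*In particular, $\kappa(P)=\Omega(nL(d+H))$ whenever $n\ge\max(H,2r+2)$, with an absolute implied constant.*

*Proof.* Let $\Gamma$ and $\Lambda$ denote the spaces at the final time.

**Inequality (8).** We have $\Sigma\subset\Lambda+k$. By Lemma 4(1),

$$\nu(P)\ge\dim\Gamma\ge\operatorname{ldim}\Lambda\ge LHn(n-1).$$

**Inequality (9).** In any layer, the vectors $K_h^\top(z_j-z_1)$ for $2\le j\le r+1$ form a basis of $\mathbb R^r$. The scores and the first $r+1$ tokens therefore determine every $Q_h^\top z_i$ rationally. By (G1), they determine every $z_i$.

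The $Lnd$ entries of $Z^0,\dots,Z^{L-1}$ are algebraically independent over $k$. So there are $e\ge Ld(n-r-1)$ scores $t_1,\dots,t_e$ that are algebraically independent over $k$. Choose dual derivations $\delta_j$ that kill $k$, and use (5) to write $t_i=\operatorname{st}(s_i-c_i)$.

The matrix $(\hat\delta_js_i)_{j,i}$ has standard part the identity, so its rank is $e$. Each $s_i$ is a polynomial over $\mathbb Q$ in the ports. Hence each column lies in the span of the $\kappa(P)$ vectors $(\hat\delta_jg)_j$, one for each port $g$. Thus $e\le\kappa(P)$.

**Inequality (10).** We may assume $R>0$. Apply Lemma 6 to the first layer, with the lifts $\hat\delta_i$. It shows that at least $R$ ports are created during $[0,\tau_1)$.

Now let $1\le\ell\le L-3$, and put $\tau=\tau_\ell-1$. No element of $\Sigma\cap(\Lambda_\tau+k)$ has highest layer $\ell+2$. Such an element would lie in $F_\tau$. Lemmas 4(4) and 5(2) would then put every score of layer $\ell$ in $\Lambda_\tau+k$, contrary to the definition of $\tau_\ell$.

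The scores of layer $\ell+2$ are therefore linearly independent modulo $\Lambda_\tau+k$ and the scores of earlier layers. By Lemma 5(1), the list $p^{\ell+2}$ is algebraically independent over $F_\tau(p^1,\dots,p^{\ell+1})$. By Lemma 4(2), so is $Z^{\ell+2}$.

We can consequently choose derivations $\delta_i$ that kill $F_\tau$ and act on $Z^{\ell+2}$ as $\partial/\partial z^{\ell+2}_{i1}$. Lemma 3(2) gives lifts that kill $C$ and every node created before time $\tau_\ell$. Applying Lemma 6 to layer $\ell+3$ shows that at least $R$ ports are created during $[\tau_\ell,\tau_{\ell+3})$. In particular, $\tau_\ell<\tau_{\ell+3}$.

The $\lceil L/3\rceil$ intervals $[0,\tau_1),[\tau_1,\tau_4),[\tau_4,\tau_7),\dots$ are thus disjoint, and each contributes at least $R$ ports. ∎

**Corollary 7.1.** *Let $T$ be a generic encoder of standard shape. Suppose it is simulated by a ReLU encoder of standard shape with $L'$ layers and width $d'$, running on $N$ tokens. Whatever the hidden widths of the simulator's FFNs,*

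$$NL'd'\ge\tfrac12\,(n-r-1)Ld.$$

*Proof.* Combine (9) with (2), using $S=L'd'$ and $E=0$. ∎

**Remark 7.1 (Tightness).** Exponentiating each score once attains (8) exactly. Ordinary evaluation of $T$ uses at most $2nLHr$ ports. So (9) is tight within a factor $2+o(1)$ for the standard shape as $n/r\to\infty$. Inequality (10) is tight within a constant factor when $r$ is bounded and $H\le n$.

## 5 Discussion on Generalization

Theorem 7 applies to a simulator designed for one particular target. It therefore applies to a universal simulator under any encoding $\langle T\rangle$, since the encoding is part of $\theta$. We now show that a single fixed encoder attains the resulting bound.

Fix a width $d\ge2$. The input consists of $n$ tokens holding $x_1,\dots,x_n$, then $H$ tokens holding the pairs $(A_h,M_h)$, and then blank tokens. A flag identifies the type of each token. The required outputs are the vectors $y_i$ in (1). A *fixed* simulator has a number of layers, heads, channels and elementwise operations that is independent of $n$ and $H$. As in RASP, it has access to indices, the sequence length, index arithmetic and elementwise $+,-,\times,/,\exp$.

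**Theorem 8.** *For $n\ge\max(H,d+2)$, the least number of tokens needed by a fixed universal simulator of an $H$-head attention layer is as follows.*

| Heads available to the simulator | Tokens | At $H=n$, with input length $\mathsf N=n+H$ |
|---|---|---|
| Softmax and average-hard | $\Theta(nH)$ | $\Theta(\mathsf N^2)$ |
| Average-hard only | $\Theta(n^2H)$ | $\Theta(\mathsf N^3)$ |

*The upper bounds hold for exact simulation of every target. The lower bounds hold for simulation in the weaker sense (3).*

*Proof.* For the lower bounds, take a generic target with $L=1$, $r=d$ and no FFN. The numbers $S$ and $E$ in (2) are constants. Inequality (10) gives the first bound, and (8) gives the second.

For the upper bounds, the simulator first obtains $n$ and $H$ by averaging the flags and multiplying by the length. With a softmax head, it uses $n(H+1)$ tokens. Position $hn+i$ represents the pair $(h,i)$, for $0\le h\le H$ and $1\le i\le n$. Set $A_0=M_0=0$.

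> **Algorithm 1.** Simulating $H$ heads with one softmax head.
>
> 1. Token $(h,i)$ fetches $x_i$ and $(A_h,M_h)$ with two hard heads that select by index.
> 2. Apply one unmasked softmax head, in which token $(h,i)$ has query $A_h^\top x_i$, key $x_i$ and value $x_i$.
> 3. Token $(h,i)$ multiplies the result by $M_h$.
> 4. Average over the tokens with the same $i$, multiply by $H+1$, and add $x_i$.

In step 2, every key–value pair is repeated $H+1$ times. This factor cancels in the softmax, so token $(h,i)$ receives exactly $\sum_jp_{hij}x_j$. Step 4 returns $y_i$.

With hard heads only, append one token for each triple $(h,i,j)$. It fetches $x_i,x_j,A_h,M_h$, and computes $u_{hij}=\exp(x_i^\top A_hx_j)$ and $u_{hij}M_hx_j$. Average both quantities over $j$ and divide the second average by the first. This gives the output of head $h$ at position $i$. Finally, token $i$ averages these outputs over its triples, multiplies by $H$, and adds $x_i$. ∎

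**Corollary 8.1.** *No fixed encoder simulates all multi-head attention layers with subquadratic padding, even for targets of width two. For $H\le n$, a simulator on $O(n)$ tokens needs $S+E=\Omega(H)$, at any depth.*

*Proof.* The first claim is the case $H=n$ of Theorem 8. The second follows from (2) and (10). ∎

The multi-head construction of Dutta et al. (2025) supplies a separate input matrix for each head. Corollary 8.1 shows that, for a fixed simulator, this factor $H$ in length is unavoidable even when all heads read the same input.

**Remark 8.1 (Decoders).** Dutta et al. suggest using an encoder–decoder model to simulate arbitrary transformers. In a fixed model of this kind, each prompt token and each generated token creates $O(1)$ ports. This holds for discrete tokens chosen by argmax and for vector-valued tokens. By Theorem 7, the total length must be $\Omega(nL(d+H))$ when $n\ge\max(H,2r+2)$.

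**Remark 8.2 (Rational weights).** Fix a box and a program that violates one of (8)–(10). The set of target weights that it simulates on this box is definable in the real exponential field and has measure zero. By o-minimality (Wilkie, 1996), the set is nowhere dense. The program therefore fails on an open dense set of targets, which includes targets with rational weights.

**Remark 8.3 (Scope).** Theorem 7 says that a smaller architecture has a positive error floor that no choice of weights removes. The proof does not estimate this floor, and it can be very small. At a prescribed accuracy, attention with bounded scores has cheaper polynomial approximations (Alman and Song, 2023). Our programs also exclude periodic functions of the data, rounding over an unbounded range, and the error function. The tanh form of GELU is covered.

## 6 Conclusion

We have determined the overhead of universal simulation for a multi-head attention layer of bounded width. It is quadratic with softmax attention and cubic with hard attention. Both bounds follow from the fact that a fixed architecture can approximate a generic encoder arbitrarily well only by recovering all of its scores. The same fact gives tight bounds for deep encoders of standard shape or bounded head dimension, against simulators of any depth.

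Two questions remain open. When $Hr$ is much larger than $d$, our bound on ports can be smaller than the cost of direct evaluation by a factor of order $r$. It would also be useful to estimate the error floor in terms of the size of the simulator.
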